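\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title{Sampling discretization of rearrangement invariant norms with a linear number of points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equal-weight discretization on $n$-dimensional spaces of real continuous functions that satisfy the Nikol'skii inequality $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$. We show that $C\e^{-2}\log^{5/2}(2/\e)Kn$ points discretize all exact interpolation norms between $L_1$ and $L_2$ at once, with relative error $\e$. Conversely, a rearrangement invariant norm with the Fatou property that can always be discretized, up to constant factors, by $O(Kn)$ points is an interpolation norm for this couple. For the $L_p$ norms, $1\le p\le2$, we obtain the bound $C\e^{-2}Kn$ with no logarithm. In both upper bounds one can take any block of consecutive terms of a single sequence that does not depend on $\e$.
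\end{abstract}

{\it Keywords and phrases}: Sampling discretization, Nikol'skii inequality, interpolation space, vector balancing.

{\it MSC classification}: Primary 41A65; Secondary 46E30, 46B70, 65J05.

\section{Introduction}

Throughout, $\mu$ is a Borel probability measure on a compact set $\Omega\subset\R^d$, and $X_n$ is a space of real continuous functions on $\Omega$ of dimension at most $n$. The {\it empirical measure} of points $\xi^1,\dots,\xi^m\in\Omega$ is $\nu=\frac1m\sum_j\delta_{\xi^j}$. Points may be repeated. The letters $C,c$ denote positive absolute constants.

{\bf The Marcinkiewicz discretization problem.} Given $p$ and $\e\in(0,1)$, one looks for an empirical measure with few points such that
\begin{equation}\label{Lp}
(1-\e)\int|f|^pd\mu\le\int|f|^pd\nu\le(1+\e)\int|f|^pd\mu,\qquad f\in X_n.
\end{equation}

{\bf The Nikol'skii inequality.} Our standing assumption is that, for some $K\ge1$,
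\begin{equation}\label{NI}
\|f\|_\infty\le\sqrt{Kn}\,\|f\|_{L_2(\mu)},\qquad f\in X_n.
\end{equation}
Under (\ref{NI}), Dai, Kosov and Temlyakov \cite{DKT} discretized the $L_2$ norm together with one $L_p$ norm, $1\le p<2$. We determine all rearrangement invariant norms that can be discretized with $O(Kn)$ points, and we show that the same points serve for all of them.

{\bf Rearrangement invariant norms.} Let $E$ be a rearrangement invariant (r.i.) Banach function space on $[0,1]$ in the sense of \cite{BS}. In particular, $E$ has the Fatou property. Put $\|f\|_{E(\mu)}:=\|f^*_\mu\|_E$, where $f_\mu^*$ is the decreasing rearrangement of $|f|$ with respect to $\mu$. Let $c(E)$ be the supremum of $\|T\|_{E\to E}$ over all linear operators $T$ that are contractions on both $L_1[0,1]$ and $L_2[0,1]$. Then $E$ is an {\it interpolation space} between $L_1$ and $L_2$ if $L_2\subset E$ and $c(E)<\infty$. It is {\it exact} if $c(E)=1$.

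A {\it block of length $m$} of a sequence consists of any $m$ consecutive terms. Our main results are the following two theorems.

\begin{Theorem}\label{T1}
Let $X_n$ satisfy (\ref{NI}). There is a sequence $\xi^1,\xi^2,\dots$ in $\Omega$ such that the following holds for every $\e\in(0,1)$ and the empirical measure $\nu$ of every block of length $m$.

{\rm(a)} If $m\ge C\e^{-2}\log^{5/2}(2/\e)Kn$, then for every r.i.\ interpolation space $E$ between $L_1$ and $L_2$ and every $f\in X_n$,
$$
\frac{1-\e}{c(E)}\|f\|_{E(\mu)}\le\|f\|_{E(\nu)}\le(1+\e)c(E)\|f\|_{E(\mu)}.
$$

{\rm(b)} If $0<p\le2$ and $m\ge Cp^{-4}\e^{-2}Kn$, then (\ref{Lp}) holds.
\end{Theorem}

\begin{Theorem}\label{T2}
For an r.i.\ space $E$ the following are equivalent.

{\rm(i)} $E$ is an interpolation space between $L_1$ and $L_2$.

{\rm(ii)} There is a number $A$ such that, whenever $\Omega,\mu,X_n,K$ satisfy (\ref{NI}), some empirical measure $\nu$ of at most $AKn$ points satisfies
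$$
A^{-1}\|f\|_{E(\mu)}\le\|f\|_{E(\nu)}\le A\|f\|_{E(\mu)},\qquad f\in X_n.
$$
\end{Theorem}

We derive Theorem \ref{T1} from a statement about two bounded test functions. Put
$$
\psi_1(t):=1-\cos t,\qquad\psi_2(t):=\min(t^2,1),\qquad\omega(t):=\log^2(1+|t|).
$$

\begin{Theorem}\label{T3}
Let $X_n$ satisfy (\ref{NI}) and let $H:=2Kn$. There is a sequence in $\Omega$ such that the empirical measure $\nu$ of every block of length $m\ge H$ satisfies
\begin{equation}\label{basic}
\Bigl|\int\psi_a(f)\,d(\nu-\mu)\Bigr|\le C\delta_a(m)\int\omega(f)\,d\mu,\qquad f\in X_n,\ a=1,2,
\end{equation}
where $\delta_1(m):=\sqrt{H/m}$ and $\delta_2(m):=\sqrt{H/m}\,\log^{5/4}(em/H)$.
\end{Theorem}

{\bf Comment 1.1.} The bounds of \cite{DKT} are $C\e^{-2}Kn\log n$ for $p=1$ and, for fixed $\e$ and $1<p<2$, of order $Kn\log(Kn)(\log\log(Kn))^2$. Dai and Kosov \cite{DK1} showed that $C\e^{-2}Kn\log(2n)$ random points give (\ref{Lp}) for all $p\in[1,2]$.

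The closest earlier result is their theorem in \cite{DK3}. It gives (\ref{Lp}) for all $p\in[1,2]$ with $C\e^{-2}\log^3(2/\e)Kn$ points, and for all $p\in[p_0,2]$, $p_0<1$, with $C(p_0)\e^{-2/p_0}\log^{1/p_0}(2/\e)Kn$ points. It also covers complex and merely bounded functions, which we do not consider. In our setting, Theorem \ref{T1}(a) extends the first bound from the $L_p$ scale to all exact interpolation norms. Theorem \ref{T1}(b) reduces the dependence on $\e$ in both bounds to $\e^{-2}$.

For $p=2$, linear bounds come from \cite{MSS}; see \cite{LT} and \cite[Remark 1.4]{DK3}. With weights and one fixed $p\in[1,2]$, the bound $C(p)\e^{-2}n$ is proved in \cite{BSS,RR,DK2}. Orlicz norms were studied in \cite{KT}.

{\bf Comment 1.2.} Theorem \ref{T1}(a) applies with $c(E)=1$ to the Peetre functionals $\inf_{f=g+h}(\|g\|_1+t\|h\|_2)$, $t>0$. It also applies with $c(E)=1$ to the Lorentz spaces $L_{p,q}$, $1<p<2$, $1\le q\le\infty$, with their real interpolation norms.

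{\bf Comment 1.3.} The factor $Kn$ is necessary \cite[Remark 1.4]{DK3}. So is $\e^{-2}$ for large $n$, already in $L_2$, by the lower bound for sparsifiers of complete graphs in \cite{BSS}. We do not know whether the logarithm in Theorem \ref{T1}(a) is needed. We do not claim that $p^{-4}$ in (b) is sharp.

{\bf Comment 1.4.} As in \cite{DKT}, we halve a large sample repeatedly. Each halving uses the balancing principle of Guo, Fang and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}. Akbas and Sra \cite{AS} applied this principle to the Kadison--Singer problem. Our main task is to construct random coefficients that satisfy a one-sided inequality and whose law is almost invariant under coordinate shifts.

One-sided inequalities are also the starting point of \cite{RR}. Recentering a random field at its maximizer, as we do in Section \ref{S4}, is analogous to the coset argument of \cite{OS}. The identity (\ref{tilt}) is known in the physics of disordered systems as statistical tilt symmetry. A splitting into small and large values, with a subadditive cost for the latter, also appears in \cite{DK3}.

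Section \ref{S2} collects auxiliary lemmas. Section \ref{S3} reduces Theorem \ref{T3} to two propositions, which are proved in Sections \ref{S4} and \ref{S5}. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S6}. The Appendix proves two essentially known lemmas in the form that we need.

\section{Auxiliary lemmas}\label{S2}

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\tv$ for the total variation distance between laws, normalized to be at most $1$. The first lemma is \cite[Lemma 1.4]{KL} without the assumption of finite support. Its proof is in the Appendix.

\begin{Lemma}\label{bal}
Let $\Psi$ be an integrable random vector with values in a closed convex set $\mathcal K\subset\R^k$. If $\tv(\Psi,\Psi+6v_i)\le1/3$ for $i=1,\dots,N$, then $\EE\Psi+\sum_i\varepsilon_iv_i\in\mathcal K$ for some signs $\varepsilon_i=\pm1$.
\end{Lemma}

\begin{Lemma}\label{mono}
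Let $s$ be an integrable random vector whose density with respect to the standard Gaussian measure is nondecreasing in each coordinate. Then $\EE s_i\ge0$ and $\tv(s,s+\tau e_i)\le\tau(1+\EE s_i)$ for all $i$ and $\tau>0$.
\end{Lemma}

\begin{proof}
Given the other coordinates, the law of $s_i$ is a mixture of Gaussian laws conditioned on half-lines $(a,\infty)$, $a\ge-\infty$. Such a law has nonnegative mean and a unimodal Lebesgue density. The supremum of this density equals the mean if $a\ge0$, and is less than $1$ otherwise. A shift by $\tau$ moves a unimodal law by at most $\tau$ times this supremum. It remains to average.
\end{proof}

The next lemma is a form of volume sampling; compare \cite{AB,DWH}.

\begin{Lemma}\label{frame}
Let $\mu$ have finite support, and let $\|f\|_\infty^2\le H\|f\|_{L_2(\mu)}^2$ on $X_n\ne\{0\}$. There are random points $y^1,\dots,y^r$ in the support of $\mu$, and vectors $b(x)\in\R^r$ determined by them, such that
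$$
f(x)=\sum_jb(x)_jf(y^j),\qquad\EE|b(x)|^2\le1,\qquad\EE\sum_jh(y^j)\le2H\int h\,d\mu
$$
for all $f\in X_n$, $x\in\Omega$ and $h\ge0$.
\end{Lemma}

\begin{proof}
Let $u=(u_1,\dots,u_k)^T$ be an orthonormal basis of $X_n$, so that $|u(x)|^2\le H$. Put $r=k-1+\lceil H\rceil$, $\Gamma=\sum_{j\le r}u(y^j)u(y^j)^T$ and $(r)_k=r(r-1)\cdots(r-k+1)$. The Cauchy--Binet formula, applied in $\R^k$ and in its hyperplanes, gives
$$
\int\det\Gamma\,d\mu^r=(r)_k,\qquad\int\operatorname{adj}\Gamma\,d\mu^r=(r)_{k-1}I.
$$
Choose the points with law $\det\Gamma\,d\mu^r/(r)_k$. Then $\EE\Gamma^{-1}\preceq I/(r-k+1)\preceq I/H$. The vector $b(x)_j=u(y^j)^T\Gamma^{-1}u(x)$ reproduces $f(x)$, and $|b(x)|^2=u(x)^T\Gamma^{-1}u(x)$. This proves the first two claims.

The identity $\det(\Gamma'+uu^T)=\det\Gamma'+u^T(\operatorname{adj}\Gamma')u$ shows that each $y^j$ has density $(r-k+|u|^2)/r\le2H/r$ with respect to $\mu$. This proves the third.
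\end{proof}

Put $U(t):=(\cos t,\sin t)$. Below, $g_i\in\R$ and $\gamma_i\in\R^2$ are independent standard Gaussian variables. We use the Sudakov--Fernique inequality in the following form \cite[Theorem 2.2.3]{AT}. If centered Gaussian processes satisfy $\EE(X_t-X_u)^2\le\EE(Y_t-Y_u)^2$ for all $t,u$, then
\begin{equation}\label{SF}
\EE\sup_t(X_t+a(t))\le\EE\sup_t(Y_t+a(t))
\end{equation}
for every deterministic function $a$.

For $\theta>0$ and $t\ge0$ define $\kappa(\theta):=\min(\theta^2,\theta^{1/2})$ and
$$
\Lambda_\theta(t):=\begin{cases}8\log(1+\theta^{1/4}t),&\theta\le1,\\
\theta^{-1/2}\bigl(2\log(1+t)+\log^2(1+t)\bigr),&\theta>1.\end{cases}
$$
Each $\Lambda_\theta$ is increasing, unbounded and concave, and vanishes at $0$. Hence it is subadditive.

\begin{Lemma}\label{cells}
Let $a_1,\dots,a_N\in\R^r$ and $\eta>0$. Let $\theta_j>0$ satisfy $\theta_j\ge\eta^2\sum_ia_{ij}^2$. Then
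$$
\EE\sup_{k\in\R^r}\Bigl[\sum_i\ip{\gamma_i}{U(\ip{a_i}{k})}-\frac1\eta\sum_j\Lambda_{\theta_j}(|k_j|)\Bigr]\le\eta N+\frac C\eta\sum_j\kappa(\theta_j).
$$
\end{Lemma}

\begin{proof}
For $q\in\Z^r$, let $Z_q$ be $\eta$ times the supremum over the box $|\sqrt{\theta_j}k_j-2q_j|\le1$, $j\le r$. Let $k^q$ be the center of this box. Comparing with the process $\eta\sum_ig_i\ip{a_i}{k-k^q}$ by (\ref{SF}), we get $\EE Z_q\le\sum_j\alpha_j(q_j)$, where
$$
\alpha_j(0)=\EE\bigl(|g_1|-\Lambda_{\theta_j}(\theta_j^{-1/2})\bigr)_+,\qquad
\alpha_j(h)=1-\Lambda_{\theta_j}(|h|\theta_j^{-1/2})\quad(h\ne0).
$$
For $q_j=0$ we used the concavity of $\Lambda_{\theta_j}$. Since $x_+\le e^{x-1}$, we have $\alpha_j(0)\le2\exp(-\Lambda_{\theta_j}(\theta_j^{-1/2}))$.

The variable $Z_q$ is an $\eta\sqrt N$-Lipschitz function of $(\gamma_i)$. Gaussian concentration gives $\EE e^{Z_q}\le\exp(\EE Z_q+\eta^2N/2)$. Therefore
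$$
\EE\sup_qZ_q\le\log\sum_q\EE e^{Z_q}\le\frac{\eta^2N}2+\sum_j\log\bigl(1+C\Sigma(\theta_j)\bigr),
$$
where $\Sigma(\theta)=\sum_{h\ge1}\exp(-\Lambda_\theta(h/\sqrt\theta))$. For $\theta\le1$ we have $\Sigma(\theta)\le\theta^2\sum h^{-8}$. For $\theta>1$,
$$
\Sigma(\theta)\le\sqrt\theta\int_0^\infty e^{u-u^2/\sqrt\theta}du\le\sqrt\pi\,\theta^{3/4}e^{\sqrt\theta/4}.
$$
In both cases $\log(1+C\Sigma(\theta))\le C\kappa(\theta)$.
\end{proof}

\section{Iteration: proof of Theorem \ref{T3}}\label{S3}

Fix vectors $b_1,\dots,b_M\in\R^r$ and a finite set $\mathcal T\subset\R^r$. We call an integrable random vector $s\in\R^M$ {\it $(\psi,R)$-admissible} if
\begin{align}
&\sum_is_i\psi(\ip{b_i}{\zeta})+R\sum_j\omega(\zeta_j)\ge0\quad\text{a.s., for all }\zeta\in\mathcal T,\label{A1}\\
&\tv(s,s+\tau e_i)\le\tau(3+\EE s_i)\quad\text{for all $i$ and }\tau>0.\label{A2}
\end{align}
Let $0<\eta\le1$ and $L:=\log(e/\eta)$.

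\begin{Proposition}\label{P1}
There is a $(\psi_1,C/\eta)$-admissible vector with $\EE s_i\le C\eta(1+|b_i|^2)$ for all $i$.
\end{Proposition}

\begin{Proposition}\label{P2}
There is a $(\psi_2,CL/\eta)$-admissible vector with $\EE s_i\le C\eta L^{3/2}(1+|b_i|^2)$ for all $i$.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{T3}]
{\bf Step 1. Reduction to a finite set.} By the law of large numbers, $\mu$ is a weak limit of empirical measures $\mu_N$ of $2^N$ points. For large $N$ we have $\|f\|_\infty^2\le H\|f\|^2_{L_2(\mu_N)}$ on $X_n$. It suffices to order the points of $\mu_N$ so that (\ref{basic}), with $\mu_N$ in place of $\mu$, holds for all blocks of length at least $H$. Indeed, along a subsequence of $N$ the $j$th point converges for every $j$, and (\ref{basic}) passes to the limit. From now on $\mu=\mu_N$ and $W(f):=\int\omega(f)\,d\mu$.

{\bf Step 2. Halving.} Let $M\ge H$ be even and $x_1,\dots,x_M\in\Omega$. We claim that there are signs with $\sum\varepsilon_i=0$ such that
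\begin{equation}\label{half}
\Bigl|\sum_i\varepsilon_i\psi_a(f(x_i))\Bigr|\le C\delta_a(M)\Bigl(\sum_i\psi_a(f(x_i))+MW(f)\Bigr)
\end{equation}
for $a=1,2$ and all $f\in X_n$. There are finitely many choices of signs, so it is enough to treat an arbitrary finite set $\mathcal F\subset X_n$.

Draw $y^1,\dots,y^r$ as in Lemma \ref{frame}. Put $b_i=b(x_i)$ and $\mathcal T=\{(f(y^j))_j:f\in\mathcal F\}$. Given these points, draw $s$ as follows. For $a=1$ use Proposition \ref{P1} with $\eta=\sqrt{H/M}$. For $a=2$ use Proposition \ref{P2} with $\eta=\sqrt{H/M}\log^{-1/4}(eM/H)$. In both cases, after averaging over the points,
$$
\EE s_i\le C\delta_a(M)\le C,\qquad RH\le CM\delta_a(M).
$$
Define a random vector in $\R^{\mathcal F}$ by
$$
\Psi_a(f):=\sum_is_i\psi_a(f(x_i))+R\sum_j\omega(f(y^j)).
$$
Its coordinates are nonnegative by (\ref{A1}), and $\EE\Psi_a(f)$ is bounded by the right side of (\ref{half}). For $v_i^a=(\psi_a(f(x_i)))_{f\in\mathcal F}$, condition (\ref{A2}) gives $\tv(\Psi_a,\Psi_a+\tau v_i^a)\le C|\tau|$.

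Let $\Psi=(\Psi_1,\Psi_1',\Psi_2,\Psi_2')$ have independent components, where $\Psi_a'$ is a copy of $\Psi_a$. Put $V_i=(v_i^1,-v_i^1,v_i^2,-v_i^2)$. For a small absolute constant $c$, Lemma \ref{bal} applies to $\Psi$, the nonnegative orthant and the vectors $c(V_{2i}-V_{2i-1})$. It yields (\ref{half}).

{\bf Step 3. Iteration.} Let $M_0$ be the least power of $2$ with $M_0\ge H$. Split the $2^N$ points into halves by Step 2, split each half again, and continue down to parts of size $M_0$. Order the points so that all parts are dyadic intervals.

Fix $f$ and $a$, and let $\alpha(I)$ be the average of $\psi_a(f)$ over a part $I$. For the whole set this average is $\alpha_0=\int\psi_a(f)d\mu\le CW(f)$. If $I'$ is a half of $I$, then (\ref{half}) gives
$$
|\alpha(I')-\alpha(I)|\le C\delta_a(|I|)(\alpha(I)+W(f)).
$$
For $M\ge H$ we have $\sum_{j\ge0}\delta_a(2^jM)\le C\delta_a(M)\le C$. Multiplying the factors $1+C\delta_a(|I|)$ along a chain of parts shows that $\alpha(I)\le CW(f)$. Summing the increments then gives $|\alpha(I)-\alpha_0|\le C\delta_a(|I|)W(f)$.

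A block of length $m\ge H$ is a disjoint union of at most two parts of each size between $M_0$ and $m$, and at most two subsets of parts of size $M_0$. Since $\psi_a\ge0$, the sum of $\psi_a(f)-\alpha_0$ over the block has modulus at most
$$
CW(f)\Bigl(M_0+\sum_{M_0\le2^j\le m}2^j\delta_a(2^j)\Bigr)\le Cm\delta_a(m)W(f).\qedhere
$$
\end{proof}

We end this section with a preparation common to both propositions. For $w\in[0,\infty)^M$ put $V(w):=\sum_iw_i(1+|b_i|^2)$.

\begin{Lemma}\label{sep}
Let $A>0$. Suppose that for every $w\in(0,\infty)^M$ some $(\psi,R)$-admissible vector satisfies $\ip{w}{\EE s}\le AV(w)$. Then some $(\psi,R)$-admissible vector satisfies $\EE s_i\le2A(1+|b_i|^2)$ for all $i$.
\end{Lemma}

\begin{proof}
Mixtures of admissible laws are admissible, so their means form a convex set. If the conclusion fails, separation gives a nonzero $w\ge0$ with $\ip{w}{\EE s}\ge2AV(w)$ for all admissible $s$. By (\ref{A2}), always $\EE s_i\ge-3$. Adding a small positive number to each $w_i$ now contradicts the hypothesis.
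\end{proof}

From now on we fix $w\in(0,\infty)^M$. Let $J_l:=\{i:2^l\le w_i<2^{l+1}\}$, where $l$ runs over the integers for which this set is nonempty. Choose a positive definite matrix $G\succeq\eta^2\sum_iw_ib_ib_i^T$ with $\operatorname{tr}G\le\eta^2V(w)$, and denote its eigenvalues by $G_j^*$. Then
\begin{equation}\label{G}
\eta^2\sum_{i\in J_l}b_ib_i^T\preceq2^{-l}G.
\end{equation}
Define
\begin{align*}
c_l(k)&:=\frac1\eta\sum_j\Lambda_{2^{-l}G_{jj}}(|k_j|),\\
\Xi_l&:=\eta\sum_{i\in J_l}(1+|b_i|^2)+\frac1\eta\sum_j\bigl(\kappa(2^{-l}G_{jj})+\kappa(2^{-l}G_j^*)\bigr).
\end{align*}
Since $\sum_{l\in\Z}2^l\kappa(2^{-l}x)\le Cx$ for $x>0$, we have
\begin{equation}\label{Xi}
\sum_l2^l\Xi_l\le C\eta V(w).
\end{equation}
Lemma \ref{cells} and (\ref{G}) give
\begin{equation}\label{kpart}
\EE\sup_k\Bigl[\sum_{i\in J_l}\ip{\gamma_i}{U(\ip{b_i}{k})}-c_l(k)\Bigr]\le C\Xi_l.
\end{equation}
Finally, write $\zeta=z(\zeta)+k(\zeta)$, where $z(\zeta)$ keeps the coordinates of modulus at most $1$ and $k(\zeta)$ keeps the others. For $t\ge1$ and $x>0$, direct summation gives $\sum_{l\in\Z}\Lambda_{2^{-l}x}(t)\le C\omega(t)$. Hence
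\begin{equation}\label{split}
\frac1\eta|z(\zeta)|^2+\sum_lc_l(k(\zeta))\le\frac C\eta\sum_j\omega(\zeta_j).
\end{equation}

\section{The case $\psi_1$: proof of Proposition \ref{P1}}\label{S4}

{\bf Step 1. A random field.} Consider $\mathbf x=(z,(k^l)_l)$ with $z,k^l\in\R^r$. The variable $z$ is shared by all sets $J_l$, and each set has its own variable $k^l$. For $i\in J_l$ put $t_i(\mathbf x)=\ip{b_i}{z+k^l}$, and let
$$
Q(\mathbf x)=\frac{|z|^2}{2\eta}+3\sum_lc_l(k^l),\qquad
\mathcal H(\mathbf x)=\sum_i\ip{\gamma_i}{U(t_i(\mathbf x))}-Q(\mathbf x).
$$
Restrict $\mathbf x$ to the lattice with coordinates in $2^{-N}\Z$. Since $Q$ tends to infinity, $\mathcal H$ attains its maximum there. Let $\hat{\mathbf x}$ be the first maximizer in a fixed enumeration, and put $s_i^N=\ip{\gamma_i}{U(t_i(\hat{\mathbf x}))}$.

For a fixed $\mathbf x$, the variables $\sigma_i=\ip{\gamma_i}{U(t_i(\mathbf x))}$ and $\sigma_i'=\ip{\gamma_i}{U'(t_i(\mathbf x))}$ are independent standard Gaussians. Moreover,
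\begin{multline}\label{diff}
\mathcal H(\mathbf x)-\mathcal H(\mathbf x+\mathbf v)\\
=\sum_i\sigma_i\psi_1(t_i(\mathbf v))-\sum_i\sigma_i'\sin t_i(\mathbf v)+Q(\mathbf x+\mathbf v)-Q(\mathbf x).
\end{multline}
As $\psi_1\ge0$, the event $\{\hat{\mathbf x}=\mathbf x\}$ is increasing in each $\sigma_i$. Integrate over $\sigma'$ and sum over $\mathbf x$. We find that $s^N$ has a nondecreasing density with respect to the Gaussian measure, so Lemma \ref{mono} applies to it.

{\bf Step 2. Admissibility.} The parallelogram identity and subadditivity give
$$
\tfrac12\bigl(Q(\mathbf x+\mathbf v)+Q(\mathbf x-\mathbf v)\bigr)-Q(\mathbf x)\le Q(\mathbf v).
$$
Averaging (\ref{diff}) at $\hat{\mathbf x}$ over $\pm\mathbf v$, we obtain $\sum_is_i^N\psi_1(t_i(\mathbf v))+Q(\mathbf v)\ge0$. For $\zeta\in2^{-N}\Z^r$ take $\mathbf v=(z(\zeta),(k(\zeta))_l)$. By (\ref{split}), this gives the inequality in (\ref{A1}) with $R=C/\eta$.

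Since $|s_i^N|\le|\gamma_i|$, a subsequence of $s^N$ converges in law to some $s$, and the means converge too. The limit satisfies the inequality in (\ref{A1}) for all dyadic $\zeta$, hence for all $\zeta$. It satisfies (\ref{A2}) because $\tv$ is lower semicontinuous. Also $\EE s_i\ge0$.

{\bf Step 3. The means.} Fix $l$. Let $\mathcal H_a$ be $\mathcal H$ with $\gamma_i$ replaced by $a\gamma_i$ for $i\in J_l$. Put $\mathcal E(a)=\EE\sup\mathcal H_a$, the supremum being over all $\mathbf x$. We have $\mathcal H_2(\hat{\mathbf x})=\mathcal H_1(\hat{\mathbf x})+\sum_{J_l}s_i^N$. Let $N\to\infty$, and note that $\mathcal E(1)\ge\mathcal E(0)$ by Jensen's inequality. This gives
$$
\sum_{i\in J_l}\EE s_i\le\mathcal E(2)-\mathcal E(1)\le\mathcal E(2)-\mathcal E(0).
$$
Put
$$
B(z)=\sum_{l'\ne l}\sup_k\Bigl[\sum_{i\in J_{l'}}\ip{\gamma_i}{U(\ip{b_i}{z+k})}-3c_{l'}(k)\Bigr].
$$
A translation of $z$ amounts to rotating each $\gamma_i$, so the process $B$ is stationary. Completing the square, we get for every fixed $v\in\R^r$
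\begin{equation}\label{tilt}
\EE\sup_z\Bigl[B(z)+\ip vz-\frac{|z|^2}{2\eta}\Bigr]=\mathcal E(0)+\frac\eta2|v|^2.
\end{equation}
Next,
$$
4|U(\alpha+\beta)-U(\alpha'+\beta')|^2\le9|\alpha-\alpha'|^2+9|U(\beta)-U(\beta')|^2.
$$
We apply (\ref{SF}) conditionally on $B$. It allows us to replace the sum over $J_l$ in $\mathcal H_2$ by
$$
3\sum_{i\in J_l}g_i\ip{b_i}{z}+3\sum_{i\in J_l}\ip{\gamma_i}{U(\ip{b_i}{k^l})}.
$$
The variables $z$ and $k^l$ are now separated. By (\ref{tilt}) with $v=3\sum_{J_l}g_ib_i$, and by (\ref{kpart}),
$$
\mathcal E(2)\le\mathcal E(0)+\frac{9\eta}2\sum_{i\in J_l}|b_i|^2+C\Xi_l.
$$
Thus $\sum_{J_l}\EE s_i\le C\Xi_l$. Since $\EE s_i\ge0$, (\ref{Xi}) gives $\ip{w}{\EE s}\le C\eta V(w)$. Lemma \ref{sep} completes the proof.\qed

\section{The case $\psi_2$: proof of Proposition \ref{P2}}\label{S5}

Here we treat the sets $J_l$ independently. Put $\varrho(\theta)=\min(\theta/\eta^2,1,1/\theta)$ and $Q_l=\varrho(2^{-l}G)$, so that $\sum_lQ_l\preceq CL\,I$. Let
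$$
P_l(z,k)=\frac1\eta\ip{Q_lz}{z}+c_l(k),\qquad P_l(\zeta)=P_l(z(\zeta),k(\zeta)).
$$
By (\ref{split}),
\begin{equation}\label{sumP}
\sum_lP_l(\zeta)\le\frac{CL}\eta\sum_j\omega(\zeta_j).
\end{equation}

Fix $l$ and write $J=J_l$, $P=P_l$, $\Xi=\Xi_l$. Operations on vectors of $\R^J$ are coordinatewise. Call a family of pairs $(u,h)\in\R^J\times[0,\infty)$ {\it small} if
$$
\EE\sup_{(u,h)}\bigl[\ip gu-Ch\bigr]\le C\Xi
$$
with an absolute constant $C$. We use the following two rules a bounded number of times.

(R1) The averages $(\EE u,\EE h)$ of random elements of a small family form a small family.

(R2) Let $\Theta$ be a fixed Lipschitz function of $q$ variables, and let each $(u^a,h^a)$ range over a small family. Then the pairs $(\Theta(u^1,\dots,u^q),h^1+\dots+h^q)$ form a small family.

The first rule is immediate. The second follows from (\ref{SF}), by comparison with a multiple of $\sum_a\ip{g^a}{u^a}$, where the $g^a$ are independent copies of $g$.

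{\bf Step 1. Cosines.} {\it The pairs $\bigl((\cos\ip{b_i}{z+k})_{i\in J},P(z,k)\bigr)$, $z,k\in\R^r$, form a small family.}

Write $z=z'+z''$ according to the spectral subspaces of $2^{-l}G$ with eigenvalues at most $1$ and greater than $1$. By (\ref{SF}) we may replace $\sum g_i\cos\ip{b_i}{z+k}$ by $\sqrt3$ times
$$
\sum_{i\in J}g_i\ip{b_i}{z'}+\sum_{i\in J}\ip{\gamma_i'}{U(\ip{b_i}{z''})}+\sum_{i\in J}\ip{\gamma_i}{U(\ip{b_i}{k})},
$$
where the $\gamma_i'$ are independent copies of the $\gamma_i$. We maximize each sum against its own part of $P$.

On the first spectral subspace, $Q_l^{-1}\preceq I+\eta^22^lG^{-1}$. By (\ref{G}), $\eta^22^l\ip{G^{-1}b_i}{b_i}\le1$. So the first sum contributes at most $\frac\eta4\sum_J(1+|b_i|^2)$. For the second sum we apply Lemma \ref{cells} in an eigenbasis of $G$. For $\theta>1$,
$$
\Lambda_\theta(t)\le2t/\sqrt\theta\le\kappa(\theta)+\varrho(\theta)t^2,
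$$
so this sum contributes at most $C\Xi$. The third is covered by (\ref{kpart}).

{\bf Step 2. Smooth functions.} For a finite measure $\sigma\ge0$ on $\mathcal T$ put
$$
F_\chi^\sigma=\Bigl(\int\chi(\ip{b_i}{\zeta})\,d\sigma(\zeta)\Bigr)_{i\in J},\qquad P(\sigma)=\int P(\zeta)\,d\sigma(\zeta).
$$
Suppose first that
\begin{equation}\label{levy}
\chi(t)=\int_\R(1-\cos\lambda t)\rho(\lambda)\,d\lambda,\qquad\rho\text{ even},\quad0\le\rho\le C(1+\lambda^2)^{-2}.
\end{equation}
Let $(\lambda_\alpha,\zeta_\alpha)$ be a Poisson process with intensity $\rho\,d\lambda\otimes\sigma$. Put $z=\sum\lambda_\alpha z(\zeta_\alpha)$ and $k=\sum\lambda_\alpha k(\zeta_\alpha)$. Then
$$
\EE\cos\ip{b_i}{z+k}=\exp(-F_\chi^\sigma(i)),\qquad\EE P(z,k)\le CP(\sigma).
$$
For the inequality, the mixed terms in the quadratic part vanish by symmetry, and $c_l$ is subadditive with $c_l(\lambda k)\le(1+|\lambda|)c_l(k)$. By Step 1 and (R1), the pairs $(\exp(-F_\chi^\sigma),P(\sigma))$ form a small family.

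Now fix even nonnegative $C^\infty$ functions $\chi_1,\chi_2,\chi_3$ with the following properties:
\begin{itemize}
\item $\psi_2\le\chi_1\le C\psi_2$, and $\chi_1(t)=1$ for $|t|\ge1/2$;
\item $\chi_2=0$ on $[0,1/2]$, $\chi_2'>0$ on $(1/2,3)$, and $\chi_2$ is constant on $[3,\infty)$;
\item $\chi_3(t)=\psi_2(t)$ unless $3/4<|t|<2$.
\end{itemize}
Then $\phi:=\psi_2-\chi_3$ equals $\Upsilon\circ\chi_2$ for a bounded Lipschitz function $\Upsilon$ with $\Upsilon(0)=0$.

{\it Let $\Theta$ be a fixed locally Lipschitz function on $\R^3$ that vanishes when its first argument is at least $2$. Then the following pairs form a small family:}
\begin{equation}\label{smooth}
\bigl(\Theta(F_{\chi_1}^\sigma,F_{\chi_2}^\sigma,F_{\chi_3}^\sigma),P(\sigma)\bigr),\qquad\sigma\ge0.
\end{equation}

Indeed, each $\chi_a$ vanishes at $0$ and is constant outside a compact set. So it has the integral representation in (\ref{levy}) with a signed Schwartz function $\rho$. Let $\chi_0$ correspond to $\rho=C(1+\lambda^2)^{-2}$ with $C$ large. Then $\chi_0$ and all $\chi_0+\chi_a$ satisfy (\ref{levy}).

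Put $u^0=\exp(-F_{\chi_0}^\sigma)$ and $u^a=\exp(-F^\sigma_{\chi_0+\chi_a})$, so that $F^\sigma_{\chi_a}=\log(u^0/u^a)$. All four functions $\chi_a$ are at most $C\chi_1$. Hence $(u_i^0,\dots,u_i^3)\in[c,1]^4$ whenever $F_{\chi_1}^\sigma(i)<2$. Multiply by a smooth cutoff that equals $1$ on $[c,1]^4$ and has compact support in $(0,\infty)^4$. This expresses the vector in (\ref{smooth}) as a fixed Lipschitz function of $u^0,\dots,u^3$, and (R2) applies.

{\bf Step 3. The corner of $\psi_2$.} Consider the measures $\sigma$ with $F_{\chi_1}^\sigma\le1/2$. Let $\Pi$ be a Poisson random measure on $\mathcal T$ with intensity $\sigma$, and put
$$
u=\EE\bigl[\Upsilon(F_{\chi_2}^\Pi)(2-F_{\chi_1}^\Pi)_+\bigr],\qquad v=\EE(1-F_{\chi_1}^\Pi)_+.
$$
By (\ref{smooth}) and (R1), the pairs $(u,P(\sigma))$ and $(v,P(\sigma))$ form small families. So do the pairs $(F_{\chi_3}^\sigma,P(\sigma))$, by (\ref{smooth}) with $\Theta(x)=x_3\min(1,(2-x_1)_+)$.

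The $i$th coordinate of the random vector defining $u$ vanishes unless exactly one point $\zeta$ of $\Pi$, counted with multiplicity, has $|\ip{b_i}{\zeta}|>1/2$. In all cases this coordinate equals
$$
\sum_{\zeta\in\Pi}\phi(\ip{b_i}{\zeta})\bigl(1-F_{\chi_1}^{\Pi-\delta_\zeta}(i)\bigr)_+.
$$
The Mecke formula \cite[Theorem 4.1]{LP} states that $\EE\sum_{\zeta\in\Pi}h(\zeta,\Pi-\delta_\zeta)=\int\EE h(\zeta,\Pi)d\sigma(\zeta)$. It gives $u=F_\phi^\sigma v$. Also $|u|\le C$ and $v\ge1-F_{\chi_1}^\sigma\ge1/2$ coordinatewise. Thus $F_{\psi_2}^\sigma=F_{\chi_3}^\sigma+u/v$ is a Lipschitz function of these three vectors. Apply (R2), and rescale $\sigma$ using $\chi_1\le C\psi_2$. For an absolute constant $C_0$ we obtain
\begin{equation}\label{width}
\EE\sup\bigl\{\ip{g}{F_{\psi_2}^\sigma}-C_0P(\sigma):\ \sigma\ge0,\ F_{\psi_2}^\sigma\le1\bigr\}\le C\Xi.
\end{equation}

{\bf Step 4. An integer correction.} The polyhedron
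$$
\mathcal K=\Bigl\{s\in\R^J:\ \sum_is_i\psi_2(\ip{b_i}{\zeta})+C_0P(\zeta)\ge0\ \text{ for all }\zeta\in\mathcal T\Bigr\}
$$
contains $0$ and is closed under increasing coordinates. Among the $s\in\mathcal K$ with $s\ge g$ that minimize $\sum s_i$, let $g+h$ be the lexicographically smallest. By linear programming duality, $\sum h_i$ equals the supremum in (\ref{width}) with $-g$ in place of $g$. Hence $\EE\sum h_i\le C\Xi$.

If $h_i>0$, then by convexity $g+h$ remains the optimal point when the constraint $s_i\ge g_i$ is removed. The relaxed problem does not involve $g_i$. Therefore $h_i=(a_i-g_i)_+$, where $a_i$ is the $i$th coordinate of the relaxed optimum, or $-\infty$ if there is none. In particular, $a_i$ is independent of $g_i$.

For every real $a$,
$$
\PP(g_i<a)\le\eta+C\sqrt L\,\EE(a-g_i)_+.
$$
Indeed, the left side is at most $\eta$ if $a\le-\sqrt{2L}$, and otherwise $\EE(a-g_i\mid g_i<a)\ge c/\sqrt L$. Since $\lceil h_i\rceil\le h_i+1_{\{h_i>0\}}$ and $\eta|J|\le\Xi$, we conclude that
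\begin{equation}\label{ceil}
g+\lceil h\rceil\in\mathcal K,\qquad\EE\sum_i\lceil h_i\rceil\le C\sqrt L\,\Xi.
\end{equation}

{\bf Step 5. A change of measure.} Let $\beta_i$, $i\in J$, be independent of each other and of $g$, with $\PP(\beta_i=j)=(1-\eta/e)(\eta/e)^j$ for $j\ge0$. Put $\bar w_i=2^{-l}w_i\in[1,2)$ and
$$
\Phi(\lambda)=\log\EE\bigl[1_{\mathcal K}(g+\beta)e^{-\lambda\ip{\bar w}{g+\beta}}\bigr],\qquad\lambda\ge0.
$$
This function is convex, and $\Phi(0)\le0$. For each $g$, keep only the value $\beta=\lceil h\rceil$. Jensen's inequality and (\ref{ceil}) then give
$$
-\Phi(1)\le\eta|J|+(L+2)\EE\sum_i\lceil h_i\rceil\le CL^{3/2}\Xi.
$$
Reweight the law of $(g,\beta)$ by the density proportional to $1_{\mathcal K}(g+\beta)e^{-\ip{\bar w}{g+\beta}}$, and let $s=g+\beta$ under the new law. Then $s\in\mathcal K$ and
$$
\ip{\bar w}{\EE s}=-\Phi'(1)\le\Phi(0)-\Phi(1)\le CL^{3/2}\Xi.
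$$
Under the new law and given $\beta$, the vector $g+\bar w$ is a standard Gaussian vector conditioned on an increasing set. By Lemma \ref{mono},
$$
\tv(s,s+\tau e_i)\le\tau(1+\EE g_i+\bar w_i)\le\tau(3+\EE s_i).
$$

Carry out this construction independently for all $l$. By (\ref{sumP}), the resulting vector in $\R^M$ is $(\psi_2,CL/\eta)$-admissible. By (\ref{Xi}), it satisfies $\ip w{\EE s}\le C\eta L^{3/2}V(w)$. Lemma \ref{sep} completes the proof.\qed

\section{Discretization and interpolation: proofs of Theorems \ref{T1} and \ref{T2}}\label{S6}

Put $S(t):=\min(t^2,|t|)$, and note that $S(at)\ge aS(t)$ for $a\ge1$. The first assertion of the next lemma goes back to Sparr \cite{Sp}. Both assertions are proved in the Appendix.

\begin{Lemma}\label{sparr}
Let $F,G\in L_2[0,1]$ be nonnegative, and let $\int S(\tau G)\le\int S(\tau F)$ for all $\tau>0$. Then $G=TF$ for a linear operator $T$ that is a contraction on $L_1$ and on $L_2$.

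If, in addition, $F=\sum a_j1_{A_j}$ is a simple function with disjoint $A_j$ and distinct $a_j>0$, then $G$ is equimeasurable with a sum $\sum a_jg_j$ in which the functions $g_j\ge0$ have disjoint supports and satisfy $\|g_j\|_1\le|A_j|$, $\|g_j\|_2^2\le|A_j|$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Take the sequence from Theorem \ref{T3}.

(a) Direct calculation gives
$$
2S(t)=\psi_2(t)+\int_1^\infty\psi_2(t/u)\,du,\qquad\omega(t)+\int_1^\infty\omega(t/u)\,du\le CS(t).
$$
Apply (\ref{basic}) to the functions $f/u$ and integrate. By the assumption on $m$,
$$
\Bigl|\int S(f)\,d(\nu-\mu)\Bigr|\le C\delta_2(m)\int S(f)\,d\mu\le\e\int S(f)\,d\mu,\qquad f\in X_n.
$$
The same holds for every multiple $\tau f$. So Lemma \ref{sparr} applies to $F=(1+\e)f_\mu^*$, $G=f_\nu^*$, and also to $F=f_\nu^*/(1-\e)$, $G=f_\mu^*$. In both cases $\|G\|_E\le c(E)\|F\|_E$.

(b) For $0<p<2$ we have $\int_0^\infty\psi_1(\lambda t)\lambda^{-1-p}d\lambda=I_p|t|^p$, where
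$$
I_p\ge c\Bigl(\frac1p+\frac1{2-p}\Bigr),\qquad\int_0^\infty\frac{\omega(\lambda)}{\lambda^{1+p}}d\lambda\le C\Bigl(\frac1{p^3}+\frac1{2-p}\Bigr).
$$
Apply (\ref{basic}) to $\lambda f$ and integrate against $\lambda^{-1-p}d\lambda$. The relative error in (\ref{Lp}) is then at most $Cp^{-2}\delta_1(m)$. The case $p=2$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Theorem \ref{T1}(a) shows that (i) implies (ii). Assume (ii) with an integer $A$. For $0<a\le1$ let $D_aF(u)=F(u/a)1_{[0,a]}(u)$. We have $\|D_a\|_{E\to E}\le1$ and $\|F\|_E\le A\|D_{1/A}F\|_E$.

Given positive integers $n_j$ with sum $n$, let $\Omega$ be the disjoint union of the cubes $\{\pm1\}^{n_j}$. Let $\mu$ be uniform on the $j$th cube, with total mass $n_j/n$ there. Let $X_n$ consist of the functions that are linear on each cube. Then (\ref{NI}) holds with $K=1$. By the lower bound in (ii), the sample contains at least $n_j$ distinct points of the $j$th cube. In particular, its size satisfies $n\le m\le An$.

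{\bf Step 1. Dilations.} Take $2J$ cubes of dimension $N$. We can select $J$ of them that contain at most $2AN$ sample points each. By Hoeffding's inequality, on the $j$th selected cube there is $v_j\in\{\pm1\}^N$ with $|\ip{v_j}{\xi}|\le R:=\sqrt{2N\log(8AN)}$ at all its sample points.

Let $F$ take the values $a_1,\dots,a_J\ge0$ on intervals of length $1/J$. Put $f=a_j\ip{v_j}{\cdot}$ on the selected cubes and $f=0$ elsewhere. Each selected cube has $\nu$-measure at most $A/J$, and $f(v_j)=Na_j$. Hence
$$
N\|D_{2^{-N-1}}F\|_E\le\|f\|_{E(\mu)}\le A\|f\|_{E(\nu)}\le A^2R\|F\|_E.
$$
Choose $N=N(A)$ with $A^2R/N\le1/2$. The Fatou property gives $\|D_{2^{-N-1}}\|\le1/2$. By submultiplicativity, $\|D_a\|\le2a^\alpha$ for some $\alpha=\alpha(A)>0$.

Now let the $n_j$ be arbitrary. On the $j$th cube let $F=a_j\ge0$ and $f=a_j\ip{v_j}{\cdot}$, where $|v_j|\le2$. The inequality $|\ip{v_j}{\cdot}|>k$ holds on a fraction at most $p_k=\min(1,2e^{-k^2/8})$ of the cube. Therefore
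\begin{equation}\label{subg}
\|f\|_{E(\mu)}\le\sum_{k\ge0}\|D_{p_k}F_\mu^*\|_E\le C(A)\|F\|_{E(\mu)}.
\end{equation}

{\bf Step 2. Concentration of mass.} Let $A_j\subset[0,1]$ be finitely many disjoint sets of positive measure, and let $a_j\ge0$. Let $g_j\ge0$ have disjoint supports, with $|\{g_j>0\}|\le|A_j|$ and $\|g_j\|_2^2\le|A_j|$. We claim that
\begin{equation}\label{conc}
\Bigl\|\sum a_jg_j\Bigr\|_E\le C(A)\Bigl\|\sum a_j1_{A_j}\Bigr\|_E.
\end{equation}

Take $n$ large and $n_j=\lfloor n|A_j|\rfloor$. If necessary, add one cube on which our functions vanish, so that the total dimension is $n$. The numbers $\tau_{ji}=g_j^*(i/n)/2$, $i\le n_j$, satisfy $\sum_i\tau_{ji}^2\le n_j$. Choose distinct sample points $\xi_{ji}$ in the $j$th cube, and put
$$
v_j=\frac1{n_j}\sum_i\varepsilon_{ji}\tau_{ji}\xi_{ji}
$$
with independent random signs. Then $\EE|v_j|^2\le1$. Conditioning on the other signs shows that $|\ip{v_j}{\xi_{ji}}|\ge\tau_{ji}$ with probability at least $1/2$. Replace $v_j$ by $0$ if $|v_j|>2$. The resulting function $f$ satisfies (\ref{subg}), and $\EE|f(\xi_{ji})|\ge a_j\tau_{ji}/4$.

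Let $G_n$ take the values $a_jg_j^*(i/n)$ on disjoint intervals of length $1/n$. Since $m\le An$,
$$
\|G_n\|_E\le8A\bigl\|\EE|f|\bigr\|_{E(\nu)}\le8A^2\EE\|f\|_{E(\mu)}\le C(A)\Bigl\|\sum a_j1_{A_j}\Bigr\|_E.
$$
With suitably placed intervals, $G_n$ converges a.e.\ to a function equimeasurable with $\sum a_jg_j$. The Fatou property gives (\ref{conc}). Taking $A_1=[0,1]$ shows that $L_2\subset E$.

{\bf Step 3. Interpolation.} This step is in the spirit of Lorentz and Shimogaki \cite{LS}. Let $T$ be a contraction on $L_1$ and $L_2$, and let $f$ be simple. Choose $F=\sum2^j1_{A_j}$ with disjoint $A_j$ and $2|f|\le F\le4|f|$. Since
$$
S(t)\le\min_{t=a+b}(2|a|+b^2)\le2S(t),
$$
we have $\int S(\tau Tf)\le2\int S(\tau f)\le\int S(\tau F)$. Thus $|Tf|$ is equimeasurable with a sum $\sum2^jg_j$ as in Lemma \ref{sparr}.

Estimate (\ref{conc}) applies to the functions $g_j1_{\{g_j>1\}}$. The remainder $G=\sum2^jg_j1_{\{g_j\le1\}}$ satisfies
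$$
\int_0^uG^*\le\sum_j2^j\min(u,|A_j|)\le2\int_0^uF^*,\qquad0<u\le1.
$$
So $\|G\|_E\le2\|F\|_E$ by the Hardy--Littlewood--P\'olya principle \cite[Chapter 2]{BS}. Hence $\|Tf\|_E\le C(A)\|f\|_E$. For general $f\in E$, approximate $f$ in $L_1$ by simple functions dominated by $|f|$ and use the Fatou property.
\end{proof}

\section{Appendix. Proofs of Lemmas \ref{bal} and \ref{sparr}}

\begin{proof}[Proof of Lemma \ref{bal}]
We follow \cite{KL} and use induction on $N$, in all dimensions at once. The case $N=0$ is clear. Put $v=3v_N$, and let $P_\pm$ be the laws of $\Psi\pm v$. Define a probability measure on $\R^k\times\R$ by
$$
P'=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1.
$$
Its mean is $(\EE\Psi,\beta)$ with $\beta\ge1/3$. The map $(a,b)\mapsto(\max(a,b),\min(a,b))$ is an $\ell_1$ contraction. So a shift by $(6v_i,0)$ moves $P'$ by at most $1/3$.

Let $\mathcal K'$ be the set of $(x,b)$ such that $x+Iv\subset\mathcal K$ for some closed interval $I\subset[-1,1]$ of length $2b$. This set is closed and convex, and it carries $P'$. By induction there are signs and an interval $I$ of length $2\beta\ge2/3$ with $\EE\Psi+\sum_{i<N}\varepsilon_iv_i+Iv\subset\mathcal K$. Such an interval contains $1/3$ or $-1/3$, which gives the last sign.
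\end{proof}

\begin{proof}[Proof of Lemma \ref{sparr}]
We may assume $F\ne0$. Define measures $\alpha(B)=\int_{\{F\in B\}}F$ and $\beta(B)=\int_{\{G\in B\}}G$. They have finite first moments, and the hypothesis says that
$$
\int\min(y,a)\,d\beta(y)\le\int\min(x,a)\,d\alpha(x),\qquad a>0.
$$
Dividing by $a$ and letting $a\to0$ shows that the mass of $\beta$ is at most that of $\alpha$. Add an atom at $0$ to $\beta$ to make the masses equal. The displayed inequalities now define the increasing concave order. By Strassen's theorem \cite{St}, there is a measure $\pi(dx,dy)$ with marginals $\alpha,\beta$ such that $\int y\,\pi(dy\mid x)\le x$.

For $\varphi\in L_1$ put $\bar\varphi(x)=\EE(\varphi\mid F=x)$ and
$$
T\varphi(u)=G(u)\int\frac{\bar\varphi(x)}x\,\pi(dx\mid y=G(u)),
$$
with $T\varphi=0$ where $G=0$. Then $TF=G$ and $\|T\varphi\|_1\le\int|\bar\varphi(x)|x^{-1}d\alpha\le\|\varphi\|_1$. Also
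$$
\|T\varphi\|_2^2\le\int\frac{y\,\bar\varphi(x)^2}{x^2}\,d\pi\le\int\frac{\bar\varphi(x)^2}x\,d\alpha\le\|\varphi\|_2^2.
$$

For the second assertion, regard $G$ as a function of the first variable on $[0,1]^2$, which is isomorphic to $[0,1]$ as a measure space. Cut the fiber over $u$ into intervals of lengths $\pi(\{a_j\}\mid y=G(u))$. Let $g_j=G/a_j$ on the $j$th piece and $g_j=0$ elsewhere. Then
$$
a_j\|g_j\|_1\le\alpha(\{a_j\})=a_j|A_j|,\qquad a_j^2\|g_j\|_2^2=\int_{\{x=a_j\}}y\,d\pi\le a_j^2|A_j|.\qedhere
$$
\end{proof}

\end{document}
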